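\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{A Short Proof of Linear Convergence of Restarted Stochastic Extragradient for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu and Yang proved that the restarted extragradient method with variance reduction converges linearly, with high probability, on sharp primal-dual problems and on linear programs. We give a short, self-contained proof. One random variable controls the duality gap of an epoch at every comparison point, and one supermartingale controls these variables over all epochs. The rest of the argument is deterministic. The proof also strengthens the result: the factors $\log^3(1/\epsilon)$ and $\log^5(1/\epsilon)$ in the iteration counts both become $\log(1/\epsilon)$.
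\end{abstract}

\section{Introduction}

Stochastic first-order methods are attractive for linear programming (LP) when even a product with the constraint matrix is expensive. They operate on the primal-dual form
\begin{equation}\label{eq:lp}
\min_{x\in\RR^n_+}\max_{y\in\RR^m}\ y^TAx+c^Tx-b^Ty\ ,
\end{equation}
which is a special case of
\begin{equation}\label{eq:poi}
\min_{x\in\RR^n}\max_{y\in\RR^m}\ \cL(x,y):=\Phi(x,y)+g_1(x)-g_2(y)\ .
\end{equation}
Write $z=(x,y)$, $F=(\nabla_x\Phi,-\nabla_y\Phi)$, $g(z)=g_1(x)+g_2(y)$ and $\cZ=\operatorname{dom}g$.

Lu and Yang \cite{LY} restart the variance-reduced stochastic extragradient method (sEGM) of Alacaoglu and Malitsky \cite{AM} from its average iterate. Their main result is that the resulting method, RsEGM, converges linearly with high probability, at a cost nearly linear in the condition number. The result has two parts, one for globally sharp problems and one for LP.

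A proof has to deal with two difficulties. Sharpness involves the duality gap over a ball centered at the output of an epoch, and this ball is random. Moreover, the sharpness of LP deteriorates far from the origin, and no deterministic bound on the iterates is available. We remove the first difficulty by bounding the gap by a random \emph{affine} function of the comparison point, valid on the whole domain. We remove the second by fixing one event, defined without reference to sharpness, on which contraction and boundedness follow from a deterministic induction. Table \ref{tab} shows the resulting bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|}
\hline
 & Globally $\alpha$-sharp problems & Standard-form LP\\ \hline
\cite{LY} &
$\widetilde{\mathcal O}\Big(\frac{L}{\alpha\sqrt p\,\delta^2}\log^3\frac{R_0}{\epsilon}\Big)$ &
$\widetilde{\mathcal O}\Big(\frac{HL(1+\|z^{0,0}\|+R_0)}{\sqrt p\,\delta^3}\log^5\frac{R_0}{\epsilon}\Big)$\\ \hline
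This paper &
$\mathcal O\Big(\frac{L}{\alpha\sqrt p}\log\frac{R_0}{\epsilon\sqrt\delta}\Big)$ &
$\mathcal O\Big(\frac{HL(1+\|z^{0,0}\|+R_0/\sqrt\delta)}{\sqrt p}\log\frac{R_0}{\epsilon\sqrt\delta}\Big)$\\ \hline
\end{tabular}
\caption{Iterations of RsEGM to reach distance $\epsilon$ from the solution set with probability $1-\delta$. The starting point $z^{0,0}$ is at distance $R_0$, $L$ is the oracle's Lipschitz constant, $p$ is the snapshot probability, and $H$ is the Hoffman constant.}
\label{tab}
\end{table}

\subsection{Summary of Contributions}

(i) We prove both convergence theorems of \cite{LY}, for the same algorithm and step size, starting from the update formulas. Beyond basic convexity and probability, we quote only Ville's maximal inequality and Hoffman's error bound, which defines the constant $H$.

The only earlier proof we know is that of \cite{LY}. It imports the descent lemma and the expected-gap theorem of \cite[Lemma 2.2, Theorem 2.5]{AM} and the sharpness of LP from \cite[Lemma 5]{AHLL}. It then encloses the random ball of each epoch in a larger deterministic one, and multiplies conditional success probabilities along a growing sequence of regions. Here:
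\begin{itemize}
\item Lemma \ref{lem:epoch} replaces both results from \cite{AM} and the two lemmas that \cite{LY} derives from them. It takes no expectation of a maximum, so no enclosing balls are needed.
\item Lemma \ref{lem:event}, whose proof is a few lines long, replaces the probability estimates of both theorems.
\item The sharpness of LP is not used. Evaluating the gap along one ray gives the KKT residual.
\end{itemize}

(ii) The bounds improve. The epoch length no longer depends on $\epsilon$, the guarantee holds for all epochs simultaneously, and the constants are uniform over $p\in(0,1]$. For completeness, Section \ref{sec:lower} also gives a short proof of the lower bound of \cite{LY}. For globally sharp problems and fixed $p$ and $\delta$, the two bounds now have the same order.

\subsection{Assumptions}

The following two assumptions are in force throughout.

\begin{ass}\label{ass:problem}
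The function $\Phi$ is differentiable, convex in $x$ and concave in $y$. The function $g$ is proper, convex and lower semicontinuous. The set $\cZ^*=\{z:0\in F(z)+\partial g(z)\}$ is nonempty.
\end{ass}

\begin{ass}\label{ass:oracle}
The oracle $F_\xi$ satisfies $\EE F_\xi(z)=F(z)$ and $\EE\|F_\xi(z)-F_\xi(u)\|^2\le L^2\|z-u\|^2$ for all $z,u$.
\end{ass}

This is the setting of \cite{LY}. Convexity-concavity is stated there for $\cL$, but the estimates imported from \cite{AM} require $F$ to be monotone, which is convexity-concavity of $\Phi$.

\subsection{Related Literature}

\textbf{Variance reduction.} The one-step inequality, the Lyapunov function and the two noise terms in Lemma \ref{lem:epoch} are those of Alacaoglu and Malitsky \cite{AM}. We derive them again in a shorter form. Nan, Gao and Kroer \cite{NGK} prove linear convergence of sEGM without restarts under an error bound on a compact domain, at a cost quadratic in the condition number.

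\textbf{Affine bounds on the gap.} Certifying an average iterate by a scalar error and a perturbation vector, which amounts to an affine bound on its gap, is due to Monteiro and Svaiter \cite{MS}. Chen, Lan and Ouyang \cite{CLO} and Dang and Lan \cite{DL} use such certificates for stochastic methods on unbounded domains. We construct one for sEGM and use it to analyze restarts.

\textbf{Sharpness and restarts.} Applegate, Hinder, Lu and Lubin \cite{AHLL} introduce the normalized duality gap and analyze deterministic restarts. Their sharpness proof for LP also obtains the KKT residual from the gap. Song, Lin, Wright and Diakonikolas \cite[Theorem 2]{SLWD} apply Hoffman's bound directly to the output of a randomized coordinate method, as we do for sEGM. They obtain a one-epoch contraction in expectation, with a constant that depends on the starting point of the epoch. Xiao and Liu \cite{XL} prove linear convergence in expectation for a restarted doubly stochastic primal-dual hybrid gradient method, under Fercoq's growth condition on the smoothed gap \cite{F}.

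\textbf{Maximal inequalities.} Ville's inequality \cite{V} is a standard route to bounds that hold at all times; see \cite{CMZ,PPT} for recent uses in stochastic algorithms. We apply it to a product of normalized epoch errors, which is a supermartingale whether or not the epochs contract.

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean and $[\cdot]^+$ is the entrywise positive part. For a random vector $Y$, we write $|Y|=(\EE\|Y\|^2)^{1/2}$ for its mean-square norm. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors. Relations between random variables hold almost surely.

\section{Preliminaries}

\subsection{Duality Gap and Sharpness}

For $z=(x,y)$ and $u=(\hat x,\hat y)$ in $\cZ$, let
\[
G(z,u)=\cL(x,\hat y)-\cL(\hat x,y)\ .
\]
This function is convex in $z$, and the gradient inequalities for $\Phi$ give
\begin{equation}\label{eq:gap}
G(z,u)\le\langle F(z),z-u\rangle+g(z)-g(u)\ .
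\end{equation}
In particular $G(z,z^*)=-G(z^*,z)\ge0$ for every $z^*\in\cZ^*$.

\begin{mydef}[\cite{AHLL,LY}]
Let $\rho_r(z)=\frac1r\max\{G(z,u):u\in\cZ,\ \|u-z\|\le r\}$. Problem \eqref{eq:poi} is \emph{globally $\alpha$-sharp} if $\alpha\dist(z,\cZ^*)\le\rho_r(z)$ for all $z\in\cZ$ and $r>0$.
\end{mydef}

We use this condition only at $r=\dist(z,\cZ^*)$. The proof therefore also covers the convention of \cite{AHLL}, in which $r$ is at most the diameter of the domain.

For LP we have $\cZ=\RR^n_+\times\RR^m$. Define the infeasibility and the objective gap of $z\in\cZ$ by
\[
\nu(z)=\big([-A^Ty-c]^+,\ Ax-b\big)\ ,\qquad \gamma(z)=c^Tx+b^Ty\ .
\]
The KKT system describes $\cZ^*$ as the polyhedron $\{z\in\cZ:\nu(z)=0,\ \gamma(z)\le0\}$. By definition, its Hoffman constant $H$ \cite{H} satisfies
\begin{equation}\label{eq:hoffman}
\dist(z,\cZ^*)\le H\,\big\|\big(\nu(z),[\gamma(z)]^+\big)\big\|\qquad\text{for all }z\in\cZ\ .
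\end{equation}

\subsection{Stochastic EGM with Variance Reduction}

Fix $p\in(0,1]$ and the step size $\tau=\sqrt p/(2L)$. Starting from $w^0=z^0$, sEGM computes, for $k=0,\dots,K-1$,
\begin{align*}
\bar z^k&=(1-p)z^k+pw^k\ ,\\
z^{k+1/2}&=\prox_{\tau g}\big(\bar z^k-\tau F(w^k)\big)\ ,\\
z^{k+1}&=\prox_{\tau g}\big(\bar z^k-\tau F(w^k)-d_k\big)\ ,\qquad d_k=\tau\big(F_{\xi_k}(z^{k+1/2})-F_{\xi_k}(w^k)\big)\ ,\\
w^{k+1}&=w^k+\beta_k(z^{k+1}-w^k)\ .
\end{align*}
The oracle samples $\xi_k$ and the Bernoulli$(p)$ variables $\beta_k$ are all independent. The output is $\widetilde z=\frac1K\sum_{k<K}z^{k+1/2}\in\cZ$.

We need two standard facts about the proximal map. It is nonexpansive, and its optimality condition says that $a=\prox_{\tau g}(\bar z-f)$ satisfies
\begin{equation}\label{eq:prox}
2\tau\big(g(a)-g(u)\big)+2\langle f,a-u\rangle\le\|u-\bar z\|^2-\|a-\bar z\|^2-\|u-a\|^2\qquad\text{for all }u\in\cZ\ .
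\end{equation}
Since $F$ is $L$-Lipschitz by Jensen's inequality, all iterates have finite second moments by induction.

\section{Restarted Stochastic EGM with Variance Reduction}

\subsection{Algorithm}

RsEGM starts at $z^{0,0}$. In epoch $t=0,1,\dots$ it runs $K$ iterations of sEGM from $z^{t,0}$ with fresh samples, and calls the output $z^{t+1,0}$. We write $R_t=\dist(z^{t,0},\cZ^*)$.

\subsection{Convergence under Global Sharpness}

\begin{thm}\label{thm:global}
Suppose that \eqref{eq:poi} is globally $\alpha$-sharp. Let $\delta\in(0,1)$, $q\in(0,\frac12]$ and
\[
K\ge\frac{600\,L}{q^2\alpha\sqrt p}\ .
\]
Then, with probability at least $1-\delta$, we have $R_t\le q^tR_0/\sqrt\delta$ for all $t\ge0$.
\end{thm}

\begin{rem}\label{rem:global}
To recover the theorem of \cite{LY}, take $q=\sqrt\delta/2$. Then $R_T\le2^{-T}R_0$ for $T\ge1$, and trivially for $T=0$. Hence $R_T\le\epsilon$ with probability at least $1-\delta$ whenever
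\[
T\ge\max\Big\{\log_2\frac{R_0}{\epsilon},0\Big\}\qquad\text{and}\qquad K\ge\frac{2400\,L}{\alpha\sqrt p}\cdot\frac1\delta\ .
\]
For the same $T$, \cite{LY} requires $K$ of order $\frac{L}{\alpha\sqrt p}\cdot\frac{T^2}{\delta^2}$ up to logarithms. The entry in Table \ref{tab} comes from $q=\frac12$ and $T=\lceil\log_2(R_0/(\epsilon\sqrt\delta))\rceil$.
\end{rem}

The proof rests on two lemmas, neither of which uses sharpness. The first describes one epoch.

\begin{lem}\label{lem:epoch}
Run sEGM from $z^0$ and let $R=\dist(z^0,\cZ^*)$. There is a random variable $X$, determined by the run, such that $\EE X^2\le100R^2$,
\begin{equation}\label{eq:move}
\|\widetilde z-z^0\|\le X\ ,\qquad\dist(\widetilde z,\cZ^*)\le X\ ,
\end{equation}
and
\begin{equation}\label{eq:cert}
\tau K\,G(\widetilde z,u)\le X\big(X+\|u-z^0\|\big)\qquad\text{simultaneously for all }u\in\cZ\ .
\end{equation}
\end{lem}

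\begin{proof}
The claim is invariant under translation, so we may assume that $0\in\cZ^*$ and $\|z^0\|=R$. Put
\[
h^k=z^{k+1/2}\ ,\qquad\zeta_k=d_k-\tau\big(F(h^k)-F(w^k)\big)\ ,\qquad\sigma_k=\tfrac{\sqrt p}{2}\,|h^k-w^k|\ .
\]
Given the samples drawn before iteration $k$, the points $h^k,w^k$ are fixed and $\zeta_k$ is $d_k$ minus its mean. Assumption \ref{ass:oracle} and nonexpansiveness therefore give
\begin{equation}\label{eq:noise}
|\zeta_k|\le|d_k|\le\sigma_k\ ,\qquad|z^{k+1}-h^k|\le|d_k|\le\sigma_k\ .
\end{equation}

\emph{An affine bound.} Write \eqref{eq:prox} for $a=h^k$ with comparison point $z^{k+1}$, and for $a=z^{k+1}$ with comparison point $u$. Add both to $2\langle d_k,h^k-z^{k+1}\rangle\le\|d_k\|^2+\|h^k-z^{k+1}\|^2$. The result is
\begin{multline*}
2\tau\big(g(h^k)-g(u)\big)+2\langle\tau F(w^k)+d_k,\,h^k-u\rangle\\
\le\|u-\bar z^k\|^2-\|u-z^{k+1}\|^2-\|h^k-\bar z^k\|^2+\|d_k\|^2\ .
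\end{multline*}
Here $\tau F(w^k)+d_k=\tau F(h^k)+\zeta_k$, and the terms $\|u\|^2$ cancel. By \eqref{eq:gap},
\begin{equation}\label{eq:affine}
2\tau\,G(h^k,u)\le s_k+2\langle v_k,u\rangle\qquad\text{for all }u\in\cZ\ ,
\end{equation}
where
\[
s_k=\|\bar z^k\|^2-\|h^k-\bar z^k\|^2-\|z^{k+1}\|^2+\|d_k\|^2-2\langle\zeta_k,h^k\rangle\ ,\qquad v_k=z^{k+1}-\bar z^k+\zeta_k\ .
\]
Taking $u=0\in\cZ^*$ shows that $s_k\ge0$. We now bound $S=\sum_{k<K}s_k$ and $V=\sum_{k<K}v_k$.

\emph{The intercepts telescope.} Let $\phi_k=(1-p)|z^k|^2+|w^k|^2$. Averaging over $\beta_k$ gives $\phi_{k+1}=|z^{k+1}|^2+(1-p)|w^k|^2$. The expression $\|\bar z^k\|^2-\|h^k-\bar z^k\|^2$ is affine in $\bar z^k=(1-p)z^k+pw^k$, so it is at most $(1-p)\|z^k\|^2+p\|w^k\|^2-p\|h^k-w^k\|^2$. Hence
\[
0\le\EE s_k\le(1-p)|z^k|^2+p|w^k|^2-4\sigma_k^2-|z^{k+1}|^2+\sigma_k^2=\phi_k-\phi_{k+1}-3\sigma_k^2\ .
\]
Since $\phi_0\le2R^2$, summing gives
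\[
\EE S\le2R^2\ ,\qquad\phi_k\le2R^2\ ,\qquad\sum_{k<K}\sigma_k^2\le R^2\ .
\]
By \eqref{eq:noise}, also $|h^k|\le\sqrt{\phi_{k+1}}+\sigma_k\le3R$, and so $|\widetilde z|\le3R$.

\emph{The slopes telescope.} Let $\mu_k=(1-p)z^k+w^k$, so that $|\mu_k|\le\sqrt{2\phi_k}\le2R$. The update formulas give
\[
v_k=\mu_{k+1}-\mu_k+\eta_k\ ,\qquad\eta_k=\zeta_k+(p-\beta_k)(z^{k+1}-w^k)\ .
\]
The $\eta_k$ are martingale differences, hence orthogonal in mean square. As $\beta_k$ is independent of $z^{k+1}-w^k$ and has variance at most $p$, \eqref{eq:noise} gives $|\eta_k|\le\sigma_k+\sqrt p\,(\sigma_k+|h^k-w^k|)\le4\sigma_k$. Thus
\[
|V|\le|\mu_K|+|\mu_0|+4\Big(\sum_{k<K}\sigma_k^2\Big)^{1/2}\le8R\ .
\]

Finally, set $X=\max\{\|V\|,\ \sqrt S+\|\widetilde z\|+R\}$. Then \eqref{eq:move} holds, and $\EE X^2\le(8R)^2+(6R)^2=100R^2$. Summing \eqref{eq:affine} and using convexity of $G(\cdot,u)$, we get
\[
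\tau K\,G(\widetilde z,u)\le\tfrac12S+\|V\|\,\|u\|\le X\big(\sqrt S+R+\|u-z^0\|\big)\le X\big(X+\|u-z^0\|\big)\ .\qedhere
\]
\end{proof}

Let $X_t$ be the variable of Lemma \ref{lem:epoch} for epoch $t$. Given $q$, call epoch $t$ \emph{good} if $R_{t+1}\le qX_t/10$.

\begin{lem}\label{lem:event}
With probability at least $1-\delta$, the following holds for every $t\ge0$. If all epochs before $t$ are good, then
\[
R_t\le q^tR_0/\sqrt\delta\qquad\text{and}\qquad X_t\le10\,q^tR_0/\sqrt\delta\ .
\]
\end{lem}

\begin{proof}
Write $X_t=10R_tY_t$, with $Y_t=0$ if $R_t=0$ (in which case $X_t=0$). Let $P_t=Y_0\cdots Y_{t-1}$ and $P_0=1$. By Lemma \ref{lem:epoch}, $Y_t^2$ has mean at most $1$ given the earlier epochs, so $P_t^2$ is a nonnegative supermartingale. Ville's inequality \cite{V} says that a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. So with probability at least $1-\delta$, we have $P_t\le1/\sqrt\delta$ for all $t$.

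A good epoch $s$ has $R_{s+1}\le qY_sR_s$. If all epochs before $t$ are good, then $R_t\le q^tP_tR_0$ and $X_t\le10\,q^tP_{t+1}R_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
By Lemma \ref{lem:event}, it suffices to show that every epoch $t$ is good. We may assume that $r:=R_{t+1}>0$. By \eqref{eq:move}, every $u$ within distance $r$ of $z^{t+1,0}$ is within distance $2X_t$ of $z^{t,0}$. Sharpness, \eqref{eq:cert} and $\tau K\ge300/(\alpha q^2)$ then give
\[
\alpha R_{t+1}^2\le r\rho_r(z^{t+1,0})\le\frac{3X_t^2}{\tau K}\le\alpha\Big(\frac{qX_t}{10}\Big)^2\ .\qedhere
\]
\end{proof}

\subsection{Convergence for Standard-Form LP}

\begin{thm}\label{thm:lp}
Consider the LP \eqref{eq:lp} with Hoffman constant $H$. Let $\delta\in(0,1)$, $q\in(0,\frac12]$ and
\[
K\ge\frac{20\,HLB}{q\sqrt p}\ ,\qquad\text{where}\quad B=1+\|z^{0,0}\|+\frac{20R_0}{\sqrt\delta}\ .
\]
Then, with probability at least $1-\delta$, we have $R_t\le q^tR_0/\sqrt\delta$ for all $t\ge0$.
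\end{thm}

\begin{rem}
As in Remark \ref{rem:global}, the choice $q=\sqrt\delta/2$ gives $R_T\le\epsilon$ with probability at least $1-\delta$ whenever
\[
T\ge\max\Big\{\log_2\frac{R_0}{\epsilon},0\Big\}\qquad\text{and}\qquad K\ge\frac{800\,HL(1+\|z^{0,0}\|+R_0)}{\sqrt p}\cdot\frac1\delta\ .
\]
This implies the LP theorem of \cite{LY}, which has $T^4/\delta^3$ in place of $1/\delta$, up to constants and logarithms. The choice $q=\frac12$ gives the entry in Table \ref{tab}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Fix $t$, and write $z=z^{t+1,0}$, $\nu=\nu(z)$ and $\gamma=\gamma(z)$. For LP,
\[
G(z,u)=\gamma+\big\langle(-A^Ty-c,\ Ax-b),\ u\big\rangle\ .
\]
For $\lambda\ge0$ the point $u=\lambda\nu$ lies in $\cZ$, so \eqref{eq:cert} gives
\[
\tau K\big(\gamma+\lambda\|\nu\|^2\big)\le X_t\big(X_t+\|z^{t,0}\|+\lambda\|\nu\|\big)\ .
\]
Setting $\lambda=0$ gives $\tau K[\gamma]^+\le X_t(X_t+\|z^{t,0}\|)$, and letting $\lambda\to\infty$ gives $\tau K\|\nu\|\le X_t$. By \eqref{eq:hoffman}, \eqref{eq:move} and $\tau K\ge10HB/q$,
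\begin{equation}\label{eq:rec}
R_{t+1}\le\frac{HX_t}{\tau K}\big(1+\|z^{t,0}\|+X_t\big)\le\frac{qX_t}{10}\cdot\frac{1+\|z^{0,0}\|+X_0+\dots+X_t}{B}\ .
\end{equation}

Now work on the event of Lemma \ref{lem:event}. If all epochs before $t$ are good, then
\[
X_0+\dots+X_t\le\frac{10R_0}{\sqrt\delta}\sum_{s\ge0}q^s\le\frac{20R_0}{\sqrt\delta}\ ,
\]
so \eqref{eq:rec} shows that epoch $t$ is good as well. By induction every epoch is good, and Lemma \ref{lem:event} gives the claim.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The lower bound of \cite{LY} concerns \emph{span-respecting} methods, whose primal and dual iterates move within the spans of the exact and sampled gradients seen so far. As there, we normalize $z^0=0$. For $\cL=y^TAx-b^Ty$ and the exact oracle $F_\xi=F$, the iterates of such a method satisfy
\begin{equation}\label{eq:span}
x^k\in\Span\{A^Ty^j:j<k\}\ ,\qquad y^k\in\Span\{Ax^j-b:j<k\}\ .
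\end{equation}
The next theorem implies that of \cite{LY}, which has $\sqrt2\alpha/L$ in place of $\alpha/L$. Both proofs are versions of Nesterov's chain argument \cite{N}. We use a bidiagonal matrix in place of the square root of a tridiagonal one.

\begin{thm}
Let $t\ge1$ and $L>\alpha>0$. There are a globally $\alpha$-sharp problem and an oracle, satisfying Assumptions \ref{ass:problem} and \ref{ass:oracle}, on which every span-respecting method started at $z^0=0$ has
\[
\dist(z^t,\cZ^*)\ge\frac1{\sqrt2}\Big(1-\frac\alpha L\Big)^t\dist(z^0,\cZ^*)\ .
\]
\end{thm}

\begin{proof}
Let $m=n=t$, let $N$ have ones on the subdiagonal and zeros elsewhere, and put
\[
\theta=\frac{L-\alpha}{L+\alpha}\ ,\qquad A=\frac{L+\alpha}{2}(I-\theta N)\ ,\qquad b=\frac{L+\alpha}{2}(1,0,\dots,0)^T\ .
\]
Take $\Phi=y^TAx-b^Ty$, $g=0$ and $F_\xi=F$. The unique solution $z^*$ has $x^*=(1,\theta,\dots,\theta^{t-1})$ and $y^*=0$. Since $N$ has operator norm at most $1$, the singular values of $A$ lie in $[\alpha,L]$, so $F$ is $L$-Lipschitz. Moreover $G(z,u)=\langle F(z),z-u\rangle$, so $\rho_r(z)=\|F(z)\|\ge\alpha\|z-z^*\|$.

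Induction on \eqref{eq:span} shows that $x^k$ is supported on the first $\lfloor k/2\rfloor$ coordinates and $y^k$ on the first $\lceil k/2\rceil$. With $j=\lfloor t/2\rfloor$, it follows that
\[
\|z^t-z^*\|^2\ge\theta^{2j}\sum_{i=0}^{t-j-1}\theta^{2i}\ge\tfrac12\,\theta^t\|z^*\|^2\ ,
\]
because the sum contains at least the larger half of the terms of $\|x^*\|^2$. Finally, $\theta\ge(1-\alpha/L)^2$.
\end{proof}

\section{Conclusions}

The linear convergence of RsEGM, on sharp problems and on LP, follows from an affine bound on the gap of one epoch and a single maximal inequality. The update formulas enter only through Lemma \ref{lem:epoch}. The same proofs therefore apply to restarts of any other stochastic primal-dual method that satisfies this lemma.

\end{document}
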